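# Multiprocessor Speed Scaling with Migrations in Strongly Polynomial Almost-Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *multiprocessor speed-scaling problem with migrations*, $n$ preemptive jobs with release dates and deadlines must be completed on $m$ identical processors with minimum energy, under a convex power function. Bampis, Letsios and Lucarelli solved it in $O(n^4\log(mL))$ time, where $L$ is the largest deadline. Shioura, Shakhlevich and Strusevich later obtained the strongly polynomial bound $O(n^3)$. We give an exact, deterministic and strongly polynomial algorithm that runs in $n^{2+o(1)}$ time, for every $m$. It solves a sequence of minimum cost flow problems with small integer data and $O(n^2\log^3 n)$ arcs in total. The same number of operations suffices when each job has its own differentiable, strictly convex and superlinear power function, given oracles for marginal energies and for the optimal division of a time budget. The previous bound for that model was $O(n^4)$.

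*Keywords:* speed-scaling, strongly polynomial algorithms, convex cost flows

## 1. Introduction

A processor that slows down needs less energy for the same work, but it may miss deadlines. Yao et al. [25] formalized this trade-off as the speed-scaling problem and solved it for one processor. For several processors, with preemption and migration, polynomial algorithms were given in [1, 3, 6]. Bampis, Letsios and Lucarelli [4] then expressed the problem as a convex cost flow in the scheduling network of Horn [15], obtaining the bound $O(n^4\log(mL))$. The best strongly polynomial bound that we know of is $O(n^3)$, due to Shioura et al. [21].

In this paper, we lower this bound to $n^{2+o(1)}$ for identical processors with a common convex power function (Theorem 1). If the flow problems are solved by the Las Vegas algorithm of the recent preprint [24], the expected time is $n^2\log^{O(1)}n$. For comparison, the best published bound that we know for a single processor is $O(n^2)$ [17, 21].

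Fast flow algorithms do not give this result directly. On Horn's network, the algorithms of [7, 8, 24] need $n^{2+o(1)}$ operations multiplied by a factor that grows with the bit length of the data. For short integers our bound is comparable to theirs, and the gain lies in removing this factor. The strongly polynomial maximum flow algorithms of Dadush et al. [9] are subcubic on networks with few capacitated arcs or small tree-depth. Horn's network has neither property in general, and our objective is nonlinear.

We use a scaling algorithm with $O(n\log n)$ rounds, so an average round must cost far less than reading the network. This is possible because of the following observation. When an interval is long compared with the current error, every job alive in it is joined to it, in at least one direction, by an arc of very large residual capacity. A topological order of the strongly connected components of these arcs therefore determines all such arcs between components. Since each job is alive in consecutive intervals, a range tree represents them in near-linear space.

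The method also applies to job-dependent power functions that are differentiable, strictly convex and superlinear, under the oracle assumptions of Section 4. There it replaces the $O(n^4)$ bound of [21] by $n^{2+o(1)}$ (Theorem 2).

Several ingredients come from earlier work. Abundant arcs, and progress measured by merging components, follow Orlin [19, 20]. Dadush et al. [9] combine sparse representations of abundant reachability with flow solvers for small integers. Scaling with piecewise linear costs goes back to work such as [14]. Skipping scales by means of a trial solution and its error follows Végh [23].

Section 2 collects the tools that we use. Sections 3 and 4 treat common and job-dependent power functions, respectively. Section 5 gives further applications and open questions.

## 2. Preliminaries

A processor at speed $s\ge0$ consumes power $P(s)\ge0$, where $P$ is convex. We normalize $P(0)=0$, since power that is paid at all times adds only a constant. By Jensen's inequality, the least energy for executing work $w$ in time $p$ is $pP(w/p)$, attained at constant speed. This quantity is convex and non-increasing in $p$.

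Arithmetic operations and comparisons have unit cost. An algorithm is *strongly polynomial* if its number of operations is polynomial in the number of input values and, on rational input, all intermediate numbers have polynomial bit length. The notation $\tilde O$ hides polylogarithmic factors. We use three known results.

**Fact 1.** *In a network with at most $M$ nodes and arcs, and integer capacities and costs of absolute value $M^{O(1)}$, an integral minimum cost circulation can be found deterministically in $M^{1+o(1)}$ time [7, Theorem 1.1]. A Las Vegas algorithm finds one in expected $\tilde O(M)$ time [24, Theorem 2.1].*

**Fact 2** (range trees, see [5, Chapter 5]). *Consider $\nu$ points and axis-parallel rectangles in the plane, where each side of a rectangle may be open, closed or absent. In $\tilde O(\nu)$ time, the pairs consisting of a rectangle and a point inside it can be partitioned into products $X\times Y$, called bicliques, so that each point and each rectangle occurs in $O(\log^2\nu)$ bicliques.*

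**Fact 3** [18]. *Jobs whose execution times are at most $\ell$ each and at most $m\ell$ in total can be scheduled preemptively on $m$ processors, within an interval of length $\ell$, in linear time.*

## 3. Energy Minimization with a Common Power Function

*The problem.* Each job $J_j$, $1\le j\le n$, has work $w_j>0$, a release date $r_j$ and a deadline $d_j>r_j$. There are $m$ processors with power function $P$. Jobs may be preempted and may migrate, but no job may use two processors at once. We seek a schedule of minimum energy that executes every $J_j$ within $[r_j,d_j]$. As in [4], the problem is denoted by $S|pmtn,r_j,d_j|E$.

*Previous results.* Bingham and Greenstreet [6] relied on linear programming. Albers et al. [1] used $O(n^2)$ maximum flows, and Angel et al. [3] used $O(n)$ binary searches over maximum flows. The $O(n^4\log(mL))$ bound is Theorem 1 of [4]. The $O(n^3)$ bound of [21] rests on submodular optimization and parametric maximum flow [12].

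### 3.1. Our Approach

We maintain a distribution of the processor time among the jobs, together with a bound $\Delta$ on its distance from the optimum. A round either halves $\Delta$ by one minimum cost flow computation, or moves to a trial solution whose error may be much smaller.

*Balanced allocation formulation.* Cut the time axis at all release dates and deadlines, and discard the pieces in which no job is alive. This leaves intervals $I_1,\dots,I_k$, with $k<2n$. Let $\ell_i>0$ be the length of $I_i$, let $A_i$ be the set of indices of the jobs alive in it, and put $m_i=\min\{m,|A_i|\}$.

A *pair* is a couple $(i,j)$ with $j\in A_i$. An *allocation* $x$ assigns numbers to the pairs so that
$$0\le x_{ij}\le \ell_i,\qquad \sum_{j\in A_i}x_{ij}=m_i\ell_i .$$
Its *totals* are $p_j=\sum_i x_{ij}$. The *level* of $J_j$ is $h_j(p_j)$, where $h_j(p)=p/w_j$.

For use in later sections, we work under the following weaker assumptions.

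- Each $m_i$ is an integer with $1\le m_i\le|A_i|$.
- For each $j$, the set $\{i:j\in A_i\}$ is nonempty and is given as a union of disjoint ranges of consecutive indices. There are $\rho$ ranges altogether. Above, $\rho=n$.
- Each $h_j$ is an increasing bijection of $\mathbb R$ with $h_j(0)=0$, and can be evaluated in constant time.
- For a nonempty job set $S$ and a number $T$, we can *equalize* $S$ in $O(|S|)$ time, that is, find the unique $(p_j)_{j\in S}$ with sum $T$ and equal levels.

Put $N=n+k+8$. There are at most $N^2/4$ pairs.

Each pair has two arcs: $(J_j,I_i)$ with residual capacity $x_{ij}$, and $(I_i,J_j)$ with residual capacity $\ell_i-x_{ij}$. Sending flow along the first decreases $x_{ij}$, and sending flow along the second increases it. A path is *residual* if all its arcs have positive residual capacity. An allocation is *balanced* if $h_j(p_j)\le h_{j'}(p_{j'})$ whenever a residual path leads from $J_j$ to $J_{j'}$.

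We use flow decomposition in the following form. For allocations $x,x'$ with totals $p,p'$, the difference $x'-x$ is a flow within the residual capacities of $x$. It splits into cycles and paths, each path leading from a job with $p_j>p'_j$ to a job with $p_{j'}<p'_{j'}$. The paths with an end at $J_j$ have total value $|p_j-p'_j|$, and the reverse of each path is residual for $x'$.

The first lemma is a version of Fujishige's characterization of lexicographically optimal bases [11].

**Lemma 1.** *(i) There is a vector $p^*>0$, attained by some allocation, such that an allocation is balanced exactly when its totals are $p^*$.*

*(ii) Let $\phi_1,\dots,\phi_n$ be convex on $(0,\infty)$. Suppose that $g$ is non-decreasing and that $g(h_j(p))$ is a subgradient of $\phi_j$ at $p$, for all $j$ and $p>0$. Then $p^*$ minimizes $\sum_j\phi_j(p_j)$ over the allocations with positive totals.*

*Proof.* The function $\sum_j\int_0^{p_j}h_j$ is strictly convex in $p$, so all allocations that minimize it have the same totals $p^*$. A minimizer is balanced, since otherwise a small flow along a violating path would improve it. Conversely, let $x$ be balanced and let $x'$ be any allocation. Summing over the paths of $x'-x$ gives $\sum_jh_j(p_j)(p'_j-p_j)\ge0$, so $x$ is a minimizer.

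Suppose that $p_j=0$ in a balanced allocation. Choose $i$ with $j\in A_i$, and $j'$ with $x_{ij'}>0$. The residual path $J_{j'},I_i,J_j$ leads from a positive level to level zero, a contradiction.

For (ii), the same summation over paths gives $\sum_jg(h_j(p^*_j))(p'_j-p^*_j)\ge0$, and the claim follows by convexity. $\square$

Define $\operatorname{err}(x)=\frac12\|p-p^*\|_1$, and write $p(S)$ for the sum of the totals of the jobs in a set $S$. As $p$ and $p^*$ have the same sum, $|p(S)-p^*(S)|\le\operatorname{err}(x)$ for every $S$.

**Lemma 2.** *Let $x$ be an allocation, let $e_1,\dots,e_n\ge0$, and let $B$ be a set of arcs with total residual capacity $\beta$. Suppose that*
$$h_j(p_j-e_j)\le h_{j'}(p_{j'}+e_{j'})$$
*whenever $p_j>p_j^*$, $p_{j'}<p^*_{j'}$, and some residual path from $J_j$ to $J_{j'}$ avoids $B$. Then $\operatorname{err}(x)\le\beta+\sum_je_j$.*

*Proof.* Decompose $x^*-x$, where $x^*$ is balanced. The paths have total value $\operatorname{err}(x)$, and those that meet $B$ contribute at most $\beta$.

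Consider any other path, from $J_j$ to $J_{j'}$. Its reverse is residual for $x^*$. If both $p_j-p_j^*>e_j$ and $p^*_{j'}-p_{j'}>e_{j'}$, then
$$h_j(p_j-e_j)>h_j(p_j^*)\ge h_{j'}(p_{j'}^*)>h_{j'}(p_{j'}+e_{j'}),$$
contrary to the hypothesis. So the path has an end $J_v$ with $|p_v-p_v^*|\le e_v$. The paths with an end at such a job have total value at most $e_v$. $\square$

*Blocks and the compact graph.* Fix an allocation $x$ and a positive number $\Delta\ge\operatorname{err}(x)$. An interval is *small* if $\ell_i<\Delta/N^3$, *large* if $\ell_i\ge N^6\Delta$, and *medium* otherwise. An arc is *abundant* if its interval is large and its residual capacity is at least $N^4\Delta$.

The *blocks* are the strongly connected components of the graph formed by the jobs, the large intervals and the abundant arcs. We write $j\leadsto j'$ if this graph has a path, possibly empty, from $J_j$ to $J_{j'}$.

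Adding to $x$ only the paths of $x^*-x$ gives a balanced allocation that differs from $x$ by at most $\Delta$ in every entry. All abundant arcs are residual for it. Hence
$$j\leadsto j'\quad\Longrightarrow\quad h_j(p_j^*)\le h_{j'}(p^*_{j'}).\tag{1}$$

A pair is *crossing* if its interval is large and lies in a different block from its job. The two residual capacities of the pair sum to $\ell_i\ge2N^4\Delta$, so at least one of its arcs is abundant. As its ends lie in different blocks, exactly one is. Call this arc *forward* and the other *backward*. The *deviation* of the pair is the residual capacity of its backward arc. It is less than $N^4\Delta$.

Number the blocks in topological order, so that every forward arc leads to a higher-numbered block. The *compact graph* $G$ has two kinds of arcs.

- *Tree arcs.* Each block has a spanning in-tree and a spanning out-tree of abundant arcs, with a common root.
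- *Hub arcs.* Represent a large interval $I_i$ in block number $b$ by the point $(i,b)$. Represent each range $W$ of a job in block number $b$ by the rectangles $W\times(b,\infty)$ and $W\times(-\infty,b)$. Fact 2, applied to the two families of rectangles separately, partitions the forward arcs into bicliques $X\times Y$, each directed from $X$ to $Y$. For each biclique, add a *hub* node with an arc from every node of $X$ and an arc to every node of $Y$.

The graph $G$ has $O((\rho+k)\log^2N)$ nodes and arcs. On the jobs and the large intervals, it has the same reachability relation as the abundant arcs.

*The trial solution.* For any assignment $\xi$ of numbers to the pairs, define the *holding* of $J_j$ as $\sum_i\xi_{ij}$ and that of $I_i$ as $m_i\ell_i-\sum_j\xi_{ij}$. Sending flow along an arc moves holding from its tail to its head. In an allocation, every interval holds zero.

Obtain $x^0$ from $x$ by saturating all backward arcs, so that all deviations become zero. Let $T_C$ be the total holding of block $C$ in $x^0$. A block without jobs is a single interval $I_i$. Its $T_C$ is an integer multiple of $\ell_i$ with absolute value less than $nN^4\Delta<\ell_i$, and is therefore zero.

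In every other block $C$, equalize the jobs with sum $T_C$, and call the resulting vector $\bar p$. By (1), the vector $p^*$ also has equal levels within each block. Thus the differences $\bar p_j-p_j^*$ have the same sign throughout a block, and
$$\sum_{J_j\in C}|\bar p_j-p_j^*|=|T_C-p^*(C)|.\tag{2}$$

Let $\delta^*$ be the least $\delta\ge0$ such that $h_j(\bar p_j-\delta)\le h_{j'}(\bar p_{j'}+\delta)$ whenever $j\leadsto j'$. Finally, put
$$\bar\Delta=n\delta^*+\sum_{I_i\text{ not large}}|A_i|\,\ell_i .$$

*The algorithm and its optimality.* We call each execution of the following loop a *round*.

**Algorithm 1**

1. Set $x_{ij}=m_i\ell_i/|A_i|$ for all pairs, and $\Delta=\sum_im_i\ell_i$.
2. While $\Delta>0$:
   - (a) Update the blocks and the compact graph $G$.
   - (b) Compute the values $T_C$, $\bar p$ and $\bar\Delta$.
   - (c) If $\bar\Delta\le\Delta/2$ and $|p(C)-T_C|\le2\Delta$ for all blocks $C$, apply JUMP and set $\Delta=\bar\Delta$.
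   - (d) Otherwise, apply REFINE and set $\Delta=\Delta/2$.
3. Return $x$.

We store $x$ explicitly, together with its totals and the list $Z$ of crossing pairs with positive deviation. The next three lemmas are proved in Sections 3.2–3.4. In them, $\Delta$ is the value at the start of the round.

**Lemma 3.** *If the test in (c) succeeds, JUMP produces an allocation of error at most $\bar\Delta$ in $O(N+|Z|)$ time. All deviations become zero, and every abundant arc keeps residual capacity at least $N^4\Delta/2$.*

**Lemma 4.** *Let $\mu$ be the number of medium intervals, and let $M=(\rho+k)\log^2N+n\mu$. REFINE produces an allocation of error at most $\Delta/2$. It uses $\tilde O(M+|Z|)$ operations and one minimum cost circulation in a network of size $O(M)$ with integer data bounded by $N^{O(1)}$. At most $|G|$ deviations are positive afterwards, and every abundant arc keeps residual capacity at least $N^4\Delta/2$.*

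**Lemma 5.** *Given $G$ and $\bar p$, the value $\delta^*$ can be computed deterministically in $\tilde O(\rho+k)$ time.*

By Lemmas 3 and 4, the inequality $\operatorname{err}(x)\le\Delta$ is maintained. Since $\Delta$ at least halves in each round, large intervals stay large and abundant arcs stay abundant. In particular, blocks never split.

**Lemma 6.** *Algorithm 1 stops after $O(N\log N)$ rounds.*

*Proof.* Consider the number of blocks plus twice the number of intervals that are not large. This quantity starts below $2N$, and it decreases whenever the blocks or the set of large intervals change. It therefore suffices to rule out that rounds $t,\dots,t+K$ are all executed with the same blocks and large intervals, where $K=1+\lceil10\log_2N\rceil$.

Suppose that they are. Let $\Delta$, $\Delta_1$ and $\eta$ be the bounds at the start of rounds $t$, $t+1$ and $t+K$. Then $0<\eta\le\Delta_1/N^{10}$. Let $x'$ be the allocation at the start of round $t+K$, with totals $p'$. All other symbols refer to round $t$.

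The total holding of a block does not depend on the pairs with both ends inside it. On a crossing pair, $x'$ and $x^0$ differ by the deviation in $x'$, which is less than $N^4\eta$. On a pair whose interval is not large, they differ by at most $\ell_i<N^6\eta$. Hence every block satisfies
$$|T_C-p^*(C)|\le|T_C-p'(C)|+\eta\le \tfrac14N^8\eta+\eta\le N^8\eta .$$

It follows that $|p(C)-T_C|\le\Delta+N^8\eta\le2\Delta$. By (2), we also have $|\bar p_j-p_j^*|\le N^8\eta$ for all $j$, so $\delta^*\le N^8\eta$ by (1). Therefore
$$\bar\Delta\le(n+1)N^8\eta\le N^9\eta<\Delta_1\le\Delta/2 .$$
So the test in (c) succeeds in round $t$, which gives $\Delta_1=\bar\Delta$. This is a contradiction. $\square$

**Proposition 1.** *Algorithm 1 returns a balanced allocation. It can be implemented in $(N(\rho+k))^{1+o(1)}$ deterministic time, or in $\tilde O(N(\rho+k))$ expected time.*

*Proof.* At termination $\operatorname{err}(x)=0$, so $x$ is balanced.

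We next implement step (a). Initially no interval is large, and $G$ has no arcs. In a later round, a newly abundant arc lies inside an old block, or is the backward arc of a pair in $Z$, or belongs to an interval that has just become large. Arcs of the first kind do not affect reachability. We find the others by inspection and add them to the old graph $G$.

The strongly connected components of this graph give the new blocks and their order. In each component containing a job or an interval, grow an in-tree and an out-tree from such a node. Bypass the hubs in these trees, using the fact that a path of two arcs through a hub stands for an abundant arc. This gives the new tree arcs. Then rebuild the hubs by Fact 2. The new list $Z$ is found among the old list and the pairs of the newly large intervals.

If $\nu$ intervals have just become large, this takes $\tilde O(\rho+k+n\nu)$ time, and $|Z|$ obeys the same bound. Step (b) fits within this time by Lemma 5.

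Every interval becomes large at most once and is medium for $O(\log N)$ rounds. By Lemmas 3–6, the work outside the circulation problems is $\tilde O(N(\rho+k))$, and the networks have total size
$$O\big(N(\rho+k)\log^3N+nk\log N\big)=O\big(N(\rho+k)\log^3N\big).$$
Fact 1 completes the proof. $\square$

**Theorem 1.** *For every $m$ and every convex power function $P$, an optimal schedule for $S|pmtn,r_j,d_j|E$ can be found by a deterministic strongly polynomial algorithm in $n^{2+o(1)}$ time. With the Las Vegas algorithm of Fact 1, the expected time is $\tilde O(n^2)$. The function $P$ is never evaluated.*

*Proof.* Apply Proposition 1 with $h_j(p)=p/w_j$, $\rho=n$ and $k<2n$. Schedule each interval by Fact 3, and run $J_j$ at speed $w_j/p_j^*$. This takes $O(n^2)$ further time. The energy is $\sum_j\phi_j(p_j^*)$, where $\phi_j(p)=pP(w_j/p)$.

In any feasible schedule, the execution times within $I_i$ are at most $\ell_i$ each and at most $m_i\ell_i$ in total. They can therefore be increased to form an allocation, with totals $p>0$. Since each $\phi_j$ is non-increasing, that schedule uses energy at least $\sum_j\phi_j(p_j)$. Now $\phi_j(p)=w_j\psi(p/w_j)$ for the convex function $\psi(\tau)=\tau P(1/\tau)$. Lemma 1(ii), with $g$ the right derivative of $\psi$, shows that our schedule is optimal.

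It remains to bound the bit lengths on rational input. Scale the works to integers, and let $Q$ be a common denominator of $\Delta$, the $\ell_i$ and the $x_{ij}$. REFINE changes entries by integer combinations of these numbers and of $\Delta/N^3$, so $2N^3Q$ is a common denominator after step (d). JUMP uses integer combinations that also involve the values $\bar p_j=w_jT_C/w(C)$, where $w(C)$ is the total work in $C$. Moreover,
$$\delta^*=\frac{w_{j'}\bar p_j-w_j\bar p_{j'}}{w_j+w_{j'}}$$
for some $j,j'$. So step (c) multiplies $Q$ by at most $(\sum_jw_j)^{n+1}$. After $O(n\log n)$ rounds, $Q$ still has polynomial length, and the numbers $\Delta$ and $x_{ij}$ never exceed $\sum_im_i\ell_i$. The other numbers used in a round are sums of such numbers or are given by the formulas above, so they have polynomial length too. $\square$

### 3.2. Moving to the Trial Solution

JUMP starts from $x^0$. Its target holdings are $\bar p_j$ at each job and zero at each interval. In each block $C$, both the holdings and the targets sum to $T_C$. The procedure sends all surpluses to the root of the block along the in-tree, and then covers all deficits along the out-tree.

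*Proof of Lemma 3.* The deviations form a flow on the forward arcs that turns $x^0$ into $x$. This flow is acyclic on the blocks, and its net inflow at $C$ is $p(C)-T_C$. Hence every deviation is at most $\frac12\sum_C|p(C)-T_C|\le N\Delta$. The holding vectors of $x^0$ and $x$ thus differ by at most $N^3\Delta/2$ in the $1$-norm.

By (2) and the test in (c), we have $\|\bar p-p^*\|_1\le3N\Delta$. Also $\|p-p^*\|_1\le2\Delta$. So the holdings of $x^0$ are within $N^3\Delta$ of the targets in the $1$-norm, and the total surplus is at most $N^3\Delta/2$.

An arc belongs to at most two trees, so it carries at most $N^3\Delta\le N^4\Delta/2$. The result is therefore an allocation with totals $\bar p$, and the abundant arcs inside blocks keep the claimed capacity. Forward arcs only gain capacity.

Let $B$ consist of the arcs of the intervals that are not large. Their total residual capacity is $\bar\Delta-n\delta^*$. Every other residual arc of the new allocation is forward or lies inside a block. Thus a residual path from $J_j$ to $J_{j'}$ that avoids $B$ implies $j\leadsto j'$. Lemma 2, with all $e_j=\delta^*$, bounds the error by $\bar\Delta$.

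The procedure needs one pass over $Z$ and one over each tree. $\square$

### 3.3. Halving the Error

*Minimum cost flow formulation.* One unit of flow will represent $\varepsilon=\Delta/N^3$ units of time. Put $U=3N^4$. For a hub arc $a$, define its *load* $\lambda_a$ as the sum of the deviations of the pairs represented by paths through $a$. The loads at a hub are thus the row and column sums of the matrix of deviations on its biclique.

The network $H$ has a node for every job, interval and hub, and one further node $o$. Let $V$ be its number of nodes. Its *inner arcs*, each of cost $1$, are:

1. the arcs of $G$, with capacity $U$;
2. the reverse of every hub arc $a$, with capacity $\min\{U,\lfloor\lambda_a/\varepsilon\rfloor\}$;
3. both arcs of every pair of a medium interval, where an arc of residual capacity $c$ gets capacity $\min\{U,\lfloor c/\varepsilon\rfloor\}$.

Each capacity is found by binary search with $O(\log N)$ comparisons.

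Define $z_0=0$ and $z_{q+1}=z_q+1+\lfloor z_q/8\rfloor$, and let $R$ be the first index with $z_R\ge N^3$. Then $R=O(\log N)$ and $z_R\le2N^3$. For every job $J_j$ and every $1\le q\le R$, add two arcs of capacity $z_q-z_{q-1}$:

- a *loss arc* $(o,J_j)$ with key $h_j(p_j-\varepsilon z_q)$;
- a *gain arc* $(J_j,o)$ with key $h_j(p_j+\varepsilon z_q)$.

Sort all these arcs by non-decreasing key. A gain arc in position $r$ costs $Vr$, and a loss arc in position $r$ costs $-Vr$. Because only the order of the keys is used, all data are polynomially bounded integers.

REFINE finds an integral minimum cost circulation $y$ in $H$. It sends $\varepsilon y_a$ along each tree arc $a$ and each arc $a$ of type 3. For a hub arc $a$ with reverse $\bar a$, it sets
$$\lambda'_a=\lambda_a+\varepsilon(y_a-y_{\bar a})\ge0 .$$

By flow conservation, the new loads entering a hub and those leaving it have the same sum. REFINE replaces the deviations on the biclique by a nonnegative matrix with these row and column sums. It builds this matrix by the north-west corner rule, which repeatedly takes a row and a column and exhausts one of them. The number of positive entries is then at most the degree of the hub. Denote the result by $x'$ and its totals by $p'$.

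*Proof of Lemma 4.* The hub of a pair in $Z$ is found in polylogarithmic time from the biclique lists of its point and its rectangle. The bounds on size, time and the number of positive deviations then follow from the construction.

We first prove feasibility. Inner arcs have positive cost, so the support of $y$ contains no cycle of inner arcs. Each inner arc therefore carries at most $nz_R\le2N^4<U$ units. In particular, no arc of $G$ is saturated.

A tree arc loses at most $2N\Delta\le N^4\Delta/2$ of residual capacity. A new deviation is at most a new load, and hence at most $N^5\Delta+2N\Delta\le2N^5\Delta$. So every forward arc keeps capacity at least $(N^6-2N^5)\Delta\ge N^4\Delta$. The pairs of medium intervals stay within their bounds by the choice of capacities.

The holding of each job or interval changes by $\varepsilon$ times its net inflow on inner arcs. For an interval this inflow is zero, so $x'$ is an allocation. For a job, $p'_j=p_j+\varepsilon b_j$, where $b_j$ is the flow on its gain arcs minus the flow on its loss arcs.

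We now bound the error. Let $B$ be the set of arcs with residual capacity less than $\varepsilon$ in $x'$. It contains all arcs of small intervals, and its total residual capacity is at most $N^2\varepsilon/2$. We claim that for every arc $(u,v)\notin B$, the residual network of $y$ has a path from $u$ to $v$ that avoids $o$.

- If $(u,v)$ is forward or lies inside a block, there is such a path in $G$.
- If $(u,v)$ belongs to a medium interval, then either its opposite arc carries flow in $y$, or its old residual capacity is at least $\varepsilon(y_{(u,v)}+1)$ and it is unsaturated. In both cases $(u,v)$ is residual in $H$.
- If $(u,v)$ is backward, its new deviation is at least $\varepsilon$. So both hub arcs representing $(v,u)$ have new load at least $\varepsilon$. For each such arc $a$, either $y_a>0$, or $\lambda_a\ge\varepsilon(y_{\bar a}+1)$ and $\bar a$ is unsaturated. The hub can therefore be crossed from $u$ to $v$.

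Put $e_j=\varepsilon+|p'_j-p_j|/8$. Consider jobs with $p'_j>p_j^*$ and $p'_{j'}<p^*_{j'}$ such that a residual path of $x'$ from $J_j$ to $J_{j'}$ avoids $B$. Since $\operatorname{err}(x)\le\Delta\le\varepsilon z_R$, we have $b_j>-z_R$ and $b_{j'}<z_R$.

The keys of one job are strictly ordered. By optimality, $y$ does not use both a loss arc and a gain arc of the same job, and it fills the arcs of either kind in order of increasing $q$. This yields a residual arc from $o$ to $J_j$:

- If $b_j>0$, take the reverse of the last gain arc used. Its key is at least $h_j(p'_j)$.
- If $b_j\le0$, take the loss arc $q$ with $z_{q-1}\le|b_j|<z_q$. As $z_q-|b_j|\le1+|b_j|/8$, its key is at least $h_j(p'_j-e_j)$.

In both cases the arc has cost $-Vr$, where position $r$ holds a key of at least $h_j(p'_j-e_j)$. Symmetrically, there is a residual arc from $J_{j'}$ to $o$ of cost $Vr'$, where position $r'$ holds a key of at most $h_{j'}(p'_{j'}+e_{j'})$.

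By the claim, a simple residual path of $H$ that avoids $o$ joins $J_j$ to $J_{j'}$. Together with the two arcs, it forms a residual cycle of cost at most $V(r'-r)+V-1$. This cost is nonnegative, so $r'\ge r$. Hence $h_j(p'_j-e_j)\le h_{j'}(p'_{j'}+e_{j'})$.

Lemma 2 now gives
$$\operatorname{err}(x')\le\frac{N^2\varepsilon}2+n\varepsilon+\frac{\|p'-p\|_1}8\le\frac\Delta N+\frac{\operatorname{err}(x')+\Delta}4 .$$
Since $N\ge8$, we obtain $\operatorname{err}(x')\le\Delta/2$. $\square$

### 3.4. Computing the Error of the Trial Solution

For linear $h_j$, finding $\delta^*$ is a weighted $L_\infty$ isotonic regression problem [22]. To cover general level functions, we search among all couples of jobs by means of biclique partitions, in the manner of Katz and Sharir [16].

*Proof of Lemma 5.* Write $h_j^-(\delta)=h_j(\bar p_j-\delta)$ and $h_j^+(\delta)=h_j(\bar p_j+\delta)$. Let the *value* $\delta(j,j')$ be the unique solution of $h_j^-(\delta)=h_{j'}^+(\delta)$. It is zero for $j=j'$, and is otherwise found by equalizing two jobs. We have $\delta^*=\max_{j\leadsto j'}\delta(j,j')$, and
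$$\delta(j,j')-\delta\ \text{ has the same sign as }\ h_j^-(\delta)-h_{j'}^+(\delta).\tag{3}$$

We can test whether $\delta^*>\delta$ in $O(|G|)$ time. One pass over the strongly connected components of $G$, in reverse topological order, finds for each $j$ the least $h^+_{j'}(\delta)$ with $j\leadsto j'$. We compare it with $h_j^-(\delta)$.

First test $\delta=0$, and stop if $\delta^*=0$. Otherwise maintain numbers $\delta_1<\delta^*\le\delta_2$, starting from $0$ and $+\infty$. Call $(j,j')$ a *candidate* if $\delta_1<\delta(j,j')<\delta_2$, whether or not $j\leadsto j'$. When no candidate remains, $\delta^*=\delta_2$.

By (3), the candidates are described by
$$h^+_{j'}(\delta_1)<h^-_j(\delta_1)\quad\text{and}\quad h^+_{j'}(\delta_2)>h^-_j(\delta_2),$$
where the second condition is omitted while $\delta_2=+\infty$. Fact 2 partitions them into bicliques whose sides have total size $O(n\log^2n)$. From a biclique with sides of sizes $\sigma\le\sigma'$, take $\lfloor\sigma'/\sigma\rfloor$ disjoint $\sigma\times\sigma$ squares. These squares contain at least half of the candidates.

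Compute the values on one diagonal of every square, and give each of them the side $\sigma$ of its square as weight. Let $\delta$ be a weighted median of these values. Test it, and replace $\delta_1$ or $\delta_2$ by $\delta$ accordingly. This eliminates either all candidates of value at most $\delta$, or all those of value at least $\delta$.

Let $t$ denote the number of diagonal entries eliminated in a square. Summing over the squares, $\sum\sigma t\ge\frac12\sum\sigma^2$. The Cauchy–Schwarz inequality gives $\sum t^2\ge\frac14\sum\sigma^2$.

If the diagonal entries $(u,v)$ and $(u',v')$ of a square are eliminated, then so is $(u,v')$ or $(u',v)$. Indeed, suppose that both values are at most $\delta$ and that, say, $h_u^-(\delta)\le h^-_{u'}(\delta)$. Then $h_u^-(\delta)\le h^+_{v'}(\delta)$ by (3). The other case is symmetric.

So a square loses at least $t+\binom t2\ge t^2/2$ candidates, and at least $1/16$ of all candidates disappear. The search ends after $O(\log n)$ steps, each taking $\tilde O(\rho+k)$ time. $\square$

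## 4. Energy Minimization with Job-Dependent Power Functions

*The problem.* Executing $J_j$ at speed $s$ now requires power $P_j(s)\ge0$. We assume that $P_j$ is differentiable and strictly convex, that $P_j(0)=0$, and that $P_j(s)/s\to\infty$ as $s\to\infty$. Put $\phi_j(p)=pP_j(w_j/p)$ and $\pi_j(s)=sP_j'(s)-P_j(s)$.

Optimal speeds may be irrational, so an exact algorithm needs access to the functions. We assume two oracles:

- (O1) $\pi_j(s)$ can be evaluated in constant time.
- (O2) For a nonempty job set $S$ and $T>0$, the minimizer of $\sum_{j\in S}\phi_j(p_j)$ subject to $\sum_{j\in S}p_j=T$ and $p>0$ can be found in $O(|S|)$ time.

The second oracle is the special case of one processor and one common window.

*Previous results.* Shioura et al. [21] introduced job-dependent power functions for this problem. Their decomposition algorithm also treats the subproblem in (O2) as a primitive. It takes $O(n^2)$ time on one processor and $O(n^4)$ time on parallel processors.

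### 4.1. Our Approach

Only the level functions have to change.

**Theorem 2.** *Under the above assumptions on the $P_j$, and given (O1) and (O2), an optimal schedule on any number of processors can be found in $n^{2+o(1)}$ deterministic time, or in $\tilde O(n^2)$ expected time.*

*Proof.* By convexity, $\pi_j(s)=\max_{u\ge0}\{uP_j'(s)-P_j(u)\}$. For $0<s<s'$, this gives $\pi_j(s')\ge sP_j'(s')-P_j(s)>\pi_j(s)$. Moreover, $0\le\pi_j(s)\le sP_j'(1)$ for $s\le1$, while $\pi_j(s)\ge P_j'(s)-P_j(1)$ tends to infinity with $s$. Being continuous, $\pi_j$ is an increasing bijection of $(0,\infty)$.

Define $h_j(p)=1/\pi_j(w_j/p)$ for $p>0$, and $h_j(p)=p$ for $p\le0$. This is an increasing bijection of $\mathbb R$, evaluated by (O1), and $\phi_j'(p)=-1/h_j(p)$ for $p>0$.

For $T>0$, the equalized vector is positive and makes the derivatives $\phi_j'$ equal. It is therefore the unique minimizer in (O2). For $T\le0$, equalizing means giving equal shares. So Proposition 1 applies.

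Build the schedule as in Theorem 1. Its optimality follows in the same way from Lemma 1(ii), with $g(h)=-1/h$. $\square$

## 5. Further Problems and Conclusions

Our results have three more consequences.

(a) *Feasibility at fixed speed.* For an instance of $P|pmtn,r_j,d_j|-$, take the processing times as works and let $P(s)=\max\{0,s-1\}$. The instance is feasible exactly when the optimal energy is zero, that is, when $p_j^*\ge w_j$ for all $j$. Theorem 1 decides this in strongly polynomial $n^{2+o(1)}$ time.

(b) *Several windows per job.* Suppose that each job may run in several disjoint windows, with $\rho$ windows altogether. Then $k<2\rho$, and the proofs of Theorems 1 and 2 give the bound $\rho^{2+o(1)}$.

(c) *Several processor types.* Consider the following special case of the heterogeneous model of [2]. There are $\kappa$ types, and type $a$ has power $\sigma_a^{1-\alpha}s^\alpha$, for a common $\alpha>1$ and given numbers $\sigma_1>\dots>\sigma_\kappa>0$. Put $\sigma_{\kappa+1}=0$, and let $M_a$ count the processors of types $1,\dots,a$. If $J_j$ spends time $t_a$ on type $a$, put $p_j=\sum_a\sigma_at_a$. By Jensen's inequality, its least energy is $w_j^\alpha/p_j^{\alpha-1}$, attained at the speeds $\sigma_aw_j/p_j$.

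Following Federgruen and Groenevelt [10], make a copy of each $I_i$ for each type $a$, with length $(\sigma_a-\sigma_{a+1})\ell_i$ and $\min\{M_a,|A_i|\}$ processors. Given a schedule, multiply the time that a job spends in $I_i$ on types $1,\dots,a$ by $\sigma_a-\sigma_{a+1}$. These entries have totals $p_j$ and can be increased to an allocation.

Conversely, over the copies of $I_i$, an allocation gives any $r$ jobs at most $\ell_i$ times the sum of the $\min\{r,m\}$ largest $\sigma$-values of the processors. Under this condition, the algorithm of Gonzalez and Sahni [13] schedules the interval in $O(n\log n)$ time. Ordering the copies by type gives each job $\kappa$ ranges. Proposition 1 and Lemma 1, with $h_j(p)=p/w_j$, thus yield an optimal schedule in $(\kappa n)^{2+o(1)}$ time.

We do not know whether $S|pmtn,r_j,d_j|E$ has a strongly polynomial algorithm with running time $O(n^{2-c})$, for some $c>0$ and arbitrary $m$. Our algorithm rebuilds the compact graph in every round, even when few blocks change, and avoiding this would be a natural first step. It would also be interesting to reach the bound $\tilde O(n^2)$ without a general minimum cost flow solver.
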